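# A perturbation proof of the characterization of planning solutions in path-dependent mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Tan, Touzi and Yang describe the solutions of the path-dependent mean field planning problem through McKean–Vlasov dynamics with given marginals. We derive this description by perturbing one equilibrium law with bounded densities, without dynamic programming or supermartingale decomposition theorems. We use their hypotheses, including their identification of the subgradients of the Hamiltonian with its maximizers. For uncontrolled diffusion, we recover their characterization in full. For controlled diffusion, we prove the verification statement for admissible rewards whose initial term depends only on the initial state. Under their range, attainment and moment conditions, we also represent every solution almost surely under its equilibrium law. Examples show that the restrictions on the reward and the almost sure formulation are needed. They also disprove the further claim that the representation can preserve the whole set of optimal laws.

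## 1 Introduction

The planning problem of P.-L. Lions [11] starts from two distributions $\mu_0,\mu_1$ on $\mathbb R^d$. It asks for a terminal reward under which a population, initially distributed as $\mu_0$, reaches $\mu_1$ at a mean field game (MFG) equilibrium. For rewards depending on the terminal state, see Achdou, Camilli and Capuzzo-Dolcetta [1], Porretta [12], and Graber, Mészáros, Silva and Tonon [7].

Ren, Tan, Touzi and Yang [13] allow the reward $\xi$ to depend on the whole path. Their main result relates planning solutions to rewards of the form
$$
Y_0+\int_0^1 Z_t\cdot dX_t+\int_0^1\Big(\tfrac12\Gamma_t:\hat\sigma_t^2-H_t(Z_t,\Gamma_t,m_t)\Big)dt,
$$
where $H$ is the Hamiltonian. It comes in three versions: linear quadratic [13, Theorem 2.5], controlled drift [13, Theorem 3.2], and controlled diffusion [13, Theorem 4.3]. The difficult direction is that solutions have this form. Following Cvitanić, Possamaï and Touzi [4], it is proved there by dynamic programming and a decomposition of the value process. For controlled diffusion, this involves regularity and moment results from second order BSDE theory, optional decomposition, and aggregation over singular measures.

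The objective of this paper is a proof that never introduces the value process. We write the net payoff as a stochastic integral under the equilibrium law $\hat{\mathbb P}$. If the drift did not maximize the Hamiltonian, a bounded change of density would improve the payoff. This settles the case of uncontrolled diffusion.

For controlled diffusion, $\hat{\mathbb P}$ may lack the martingale representation property. The key observation is that *optimality makes the net payoff a stochastic integral anyway*. If a small bounded variable $h$ annihilates all stochastic integrals, then both laws $(1\pm h)\hat{\mathbb P}$ are admissible and have the same running cost. So $h$ annihilates the net payoff, and the Hahn–Banach theorem applies. A stopping argument then makes the integrand square integrable under every admissible law.

We assume throughout, as [13] does implicitly, that subgradients of $H$ are maximizers. We obtain Theorems 2.5 and 3.2 of [13] in full. For Theorem 4.3 we obtain both directions under the hypotheses made there, but its printed statement needs correction.

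- In the verification part, the reward must be admissible, and $Y_0$ cannot be an arbitrary $\mathcal F_{0+}$-measurable variable. We take it $\mathcal F_0$-measurable, which strengthens the converse.
- The representation holds $\hat{\mathbb P}$-almost surely, as in the proof in [13].
- The final assertion, that the two rewards have the same optimal laws, is false. We prove it only among laws absolutely continuous with respect to $\hat{\mathbb P}$.

Several ingredients are borrowed. The verification argument is that of [13]. Representing the payoff under a candidate law, and deviating where the Hamiltonian is not maximized, is due to Sannikov [14]; Ekren and Nadtochiy [5] argue similarly in discrete time. The duality between stochastic integrals and bounded perturbations of a martingale law comes from Jacod and Yor [8] and Yor [17]. Related perturbations underlie the optional decomposition of El Karoui and Quenez [6]. Our integrability estimates are elementary versions of those of Soner, Touzi and Zhang [15].

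The closest simplification we know is by Chiusolo and Hubert [2], for principal–agent problems. They freeze the quadratic variation and use ordinary BSDEs, assuming weak uniqueness in order to have martingale representation. We need neither BSDE theory nor that assumption. The selector $\gamma^*$ used below, and the duality condition behind it, are discussed in [2] and by Chiusolo, Hubert, Possamaï and Touzi [3].

Section 2 treats uncontrolled diffusion, including the linear quadratic case. Section 3 treats controlled diffusion and ends with the counterexamples.

**Notations.** Let $\Omega=C([0,1],\mathbb R^d)$, with canonical process $X$ and raw filtration $\mathbb F=(\mathcal F_t)$. Let $\mathcal P$ be the set of laws $\mathbb P$ under which
$$
X_t=X_0+\int_0^t b^{\mathbb P}_s\,ds+M^{\mathbb P}_t,\qquad d\langle X\rangle_t=\hat\sigma_t^2\,dt,
$$
with $M^{\mathbb P}$ a continuous local martingale. The process $\hat\sigma$ takes values in the set $\mathbb S^d_+$ of positive semidefinite matrices and is defined independently of $\mathbb P$, see [9]. We set $m^{\mathbb P}_t=\mathbb P\circ X_t^{-1}$.

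We write $Z\bullet M=\int_0^\cdot Z\cdot dM$, and $\mathcal E$ for the stochastic exponential. The space $\mathbb H^2(\mathbb P)$ consists of the progressive $Z$ with $\mathbb E^{\mathbb P}\int_0^1|\hat\sigma_tZ_t|^2dt<\infty$, and $\mathbb L^1(\mathcal F_0)$ of the $\mu_0$-integrable functions of $X_0$. Under a fixed law we use the augmented filtration and choose $\mathbb F$-progressive versions of integrands. "A.e." refers to $dt\otimes d\mathbb P$. Costs and Hamiltonians are understood to be jointly Borel and non-anticipative.

We use two classical selection theorems. Let $S$ be a standard Borel space, and let $B\subset S\times\mathbb R^n$ be Borel, with projection $B'$ on $S$.

- **(S1)** For a finite measure $\nu$ on $S$, the set $B'$ is $\nu$-measurable, and some Borel map $\psi$ satisfies $(s,\psi(s))\in B$ for $\nu$-a.e. $s\in B'$ [10, Theorems 18.1 and 21.10].
- **(S2)** If the sections of $B$ are closed, then $B'$ is Borel, and $\psi$ can be chosen to work for every $s\in B'$ [10, Theorem 18.18].

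## 2 The planning problem under uncontrolled diffusion

### 2.1 Formulation of the problem

Let $\mathbb P_0$ be the Wiener measure with initial law $\mu_0$. Let $\mathcal P_2(\mu_0)$ be the set of laws $\mathbb P\sim\mathbb P_0$ with initial law $\mu_0$ whose density process $D=\mathcal E(b^{\mathbb P}\bullet X)$ satisfies
$$
\ln D_1\in\mathbb L^1(\mathbb P_0),\qquad D_1\in\mathbb L^2(\mathbb P_0).\tag{2.1}
$$
Given a closed set $U\subset\mathbb R^d$, the admissible laws form the subset $\mathcal P_2^U(\mu_0)$ on which $b^{\mathbb P}\in U$ a.e.

The cost $c$ is real valued, and $\mathbb E^{\mathbb P}\int_0^1|c_t(b_t^{\mathbb P},m_t)|dt<\infty$ for all admissible $\mathbb P$ and all flows $m$. Let $\Xi^U$ be the set of measurable rewards $\xi$ with $\mathbb E^{\mathbb P}[\xi^+]<\infty$ for all admissible $\mathbb P$, and put
$$
J(\xi,m,\mathbb P)=\mathbb E^{\mathbb P}\Big[\xi-\int_0^1c_t(b^{\mathbb P}_t,m_t)\,dt\Big].
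$$

**Definition 2.1.** An admissible law $\hat{\mathbb P}$ belongs to $\mathrm{MFG}(\xi,\mu_0)$ if it maximizes $J(\xi,m^{\hat{\mathbb P}},\cdot)$ and the maximum is finite. A reward $\xi\in\Xi^U$ belongs to $\mathrm{MFP}(\mu_0,\mu_1)$ if $m_1^{\hat{\mathbb P}}=\mu_1$ for some such $\hat{\mathbb P}$.

The Hamiltonian is $H_t(z,\mu)=\sup_{b\in U}\{b\cdot z-c_t(b,\mu)\}$. We make explicit a convention used in [13, Section 3.2]:

> **(C)** Every subgradient of $H_t(\cdot,\mu)$ at $z$ belongs to $U$ and attains the supremum defining $H_t(z,\mu)$.

It holds when $c$, extended by $+\infty$ outside $U$, is convex and lower semicontinuous in the control. Conversely, a maximizer is always a subgradient. The growth condition of [13] is the following.

**Assumption 2.2.** There are $C_1,C_2>0$ such that, outside a $\mathbb P_0$-null set, $|b|\ge C_1|z|-C_2$ for all $t,z,\mu$ and all $b\in\partial_zH_t(z,\mu)$.

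Let $\mathrm{MKV}(\mu_0,\mu_1)$ be the set of $(Z,\mathbb P)\in\mathbb H^2(\mathbb P_0)\times\mathcal P_2^U(\mu_0)$ such that
$$
m_1^{\mathbb P}=\mu_1,\qquad b^{\mathbb P}_t\in\partial_zH_t(Z_t,m^{\mathbb P}_t)\quad\text{a.e.}
$$
The inclusion says that $\mathbb P$ solves the McKean–Vlasov equation for some measurable selection of $\partial_zH$. Identifying rewards that agree $\mathbb P_0$-a.s., define
$$
\Xi(\mu_0,\mu_1)=\mathbb L^1(\mathcal F_0)+\Big\{(Z\bullet X)_1-\int_0^1H_t(Z_t,m_t^{\mathbb P})\,dt:\ (Z,\mathbb P)\in\mathrm{MKV}(\mu_0,\mu_1)\Big\}.
$$

### 2.2 Characterization of the solutions

We begin with a standard entropy estimate, whose first half is [13, Lemma 2.4].

**Lemma 2.3.** *If $\mathbb P\in\mathcal P_2(\mu_0)$, then $b^{\mathbb P}\in\mathbb H^2(\mathbb P_0)\cap\mathbb H^2(\mathbb P)$.*

*Proof.* Let $A_t=\frac12\int_0^t|b_s^{\mathbb P}|^2ds$ and $\tau_n=1\wedge\inf\{t:A_t\ge n\}$. Jensen's inequality and $\ln x\le x$ give
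$$
\mathbb E^{\mathbb P_0}[A_{\tau_n}]=-\mathbb E^{\mathbb P_0}[\ln D_{\tau_n}]\le-\mathbb E^{\mathbb P_0}[\ln D_1],\qquad
\mathbb E^{\mathbb P}[A_{\tau_n}]=\mathbb E^{\mathbb P}[\ln D_{\tau_n}]\le\mathbb E^{\mathbb P_0}[D_1^2].
$$
Let $n\to\infty$. ∎

The next lemma is a localized form of Sannikov's deviation argument. We allow a general $\hat\sigma$ for use in Section 3.

**Lemma 2.4.** *Let $\hat{\mathbb P}\in\mathcal P$ have initial law $\mu_0$, drift $\hat b$ and martingale part $M$. Let $k_t(b)\in\mathbb R\cup\{\infty\}$ be a cost that is finite only when $b-\hat b_t$ lies in the range of $\hat\sigma_t$. Suppose that, $\hat{\mathbb P}$-a.s., $\int_0^1|k_t(\hat b_t)|dt<\infty$ and*
$$
\xi-\int_0^1k_t(\hat b_t)\,dt=Y_0+(Z\bullet M)_1,\tag{2.2}
$$
*where $Y_0\in\mathbb L^1(\mathcal F_0)$ and $Z\bullet M$ is a martingale. Suppose also that*
$$
\mathbb E^{\mathbb P}\Big[\xi-\int_0^1k_t(b^{\mathbb P}_t)\,dt\Big]\le\mathbb E[Y_0]
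$$
*for every law $\mathbb P=\mathcal E(\eta\bullet M)_1\,\hat{\mathbb P}$ whose density lies in $[\frac12,2]$ and for which $k(b^{\mathbb P})-k(\hat b)$ is bounded. Then $\hat b_t$ maximizes $b\mapsto b\cdot Z_t-k_t(b)$ a.e.*

*Proof.* Suppose not. By (S1) there is a progressive process $b$ such that
$$
\delta_t:=(b_t-\hat b_t)\cdot Z_t-k_t(b_t)+k_t(\hat b_t)
$$
is nonnegative and not a.e. zero, with $b=\hat b$ on $\{\delta=0\}$. Let $\eta$ be the solution of minimal norm of $\hat\sigma^2\eta=b-\hat b$. Reset $b=\hat b$ wherever $|\hat\sigma\eta|+|\hat\sigma Z|+\delta>n$. For $n$ large, $\delta$ is still not a.e. zero. Now $\hat\sigma\eta$, $(b-\hat b)\cdot Z$ and $k(b)-k(\hat b)$ are bounded.

Let $L=\mathcal E(\eta\bullet M)$, $\rho=1\wedge\inf\{t:L_t\notin(\frac12,2)\}$ and $\mathbb P=L_\rho\hat{\mathbb P}$. By Girsanov's theorem, $b^{\mathbb P}$ equals $b$ up to $\rho$ and $\hat b$ afterwards. So (2.2) becomes
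$$
\xi-\int_0^1k_t(b_t^{\mathbb P})\,dt=Y_0+(Z\bullet M^{\mathbb P})_1+\int_0^\rho\delta_t\,dt .
$$
The $\mathbb P$-local martingale $Z\bullet M^{\mathbb P}$ differs from $Z\bullet M$ by a bounded process. Since $L_\rho\le2$, it is of class (D) under $\mathbb P$, hence a martingale.

Taking expectations gives $\delta=0$ a.e. on $[0,\rho]$. Then $\eta=0$ there, so $L_\rho=1$ and $\rho=1$. Thus $\delta=0$ a.e., a contradiction. ∎

**Theorem 2.5.** *Under (C), $\Xi(\mu_0,\mu_1)\subseteq\mathrm{MFP}(\mu_0,\mu_1)$. If Assumption 2.2 also holds, the two sets are equal.*

*Proof.* In each part we fix the flow $m^{\hat{\mathbb P}}$ and omit it from the notation.

(i) Let $\xi\in\Xi(\mu_0,\mu_1)$ be given by $Y_0$ and $(Z,\hat{\mathbb P})$. For every admissible $\mathbb P$,
$$
\xi-\int_0^1c_t(b_t^{\mathbb P})\,dt=Y_0+(Z\bullet M^{\mathbb P})_1-\int_0^1\big(H_t(Z_t)-b^{\mathbb P}_t\cdot Z_t+c_t(b^{\mathbb P}_t)\big)dt.
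$$
By (2.1) and Cauchy–Schwarz, $\mathbb E^{\mathbb P}[(\int_0^1|Z_t|^2dt)^{1/2}]<\infty$, so $Z\bullet M^{\mathbb P}$ is a $\mathbb P$-martingale. The last integrand is nonnegative, and by (C) it vanishes when $\mathbb P=\hat{\mathbb P}$. Hence $\xi\in\Xi^U$ and $J(\xi,\mathbb P)\le\mathbb E[Y_0]=J(\xi,\hat{\mathbb P})$.

(ii) Let $\xi\in\mathrm{MFP}(\mu_0,\mu_1)$, with equilibrium $\hat{\mathbb P}$, drift $\hat b$, martingale part $M$ and density process $D$. Put
$$
N_t=\mathbb E^{\hat{\mathbb P}}\Big[\xi-\int_0^1c_s(\hat b_s)\,ds\,\Big|\,\mathcal F_t\Big].
$$
Both $DN$ and $D$ are $\mathbb P_0$-martingales, so Brownian martingale representation applies to them. Itô's formula for their quotient gives $N=Y_0+Z\bullet M$ with $Y_0\in\mathbb L^1(\mathcal F_0)$.

Multiplying a density by a factor in $[\frac12,2]$ preserves (2.1). So Lemma 2.4 applies, with $k=c$ on $U$ and $k=\infty$ elsewhere. It yields
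$$
H_t(Z_t)=\hat b_t\cdot Z_t-c_t(\hat b_t),\quad\text{and hence}\quad\hat b_t\in\partial_zH_t(Z_t),\quad\text{a.e.}
$$
Assumption 2.2 and Lemma 2.3 give $Z\in\mathbb H^2(\mathbb P_0)$, so $(Z,\hat{\mathbb P})\in\mathrm{MKV}(\mu_0,\mu_1)$. Finally, (2.2) reads $\xi=Y_0+(Z\bullet X)_1-\int_0^1H_t(Z_t)dt$. ∎

**Corollary 2.6 (Linear quadratic setting).** *Let $U=\mathbb R^d$ and $c_t(b,\mu)=\frac12|b|^2+f_t(\mu)$, where $\mathbb E^{\mathbb P}\int_0^1|f_t(m_t)|dt<\infty$ for all $\mathbb P\in\mathcal P_2(\mu_0)$ and all flows $m$. Then*
$$
\mathrm{MFP}(\mu_0,\mu_1)=\mathbb L^1(\mathcal F_0)+\Big\{(b^{\mathbb P}\bullet X)_1-\int_0^1\big(\tfrac12|b_t^{\mathbb P}|^2-f_t(m_t^{\mathbb P})\big)dt:\ \mathbb P\in\mathcal P_2(\mu_0),\ m^{\mathbb P}_1=\mu_1\Big\}.
$$

*Proof.* Here $H=\frac12|z|^2-f$ and $\partial_zH=\{z\}$, so (C) and Assumption 2.2 hold. By Lemma 2.3, the cost is integrable and $Z=b^{\mathbb P}$ always belongs to $\mathbb H^2(\mathbb P_0)$. ∎

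## 3 The planning problem under controlled diffusion

### 3.1 Formulation of the problem

Let $U\subset\mathbb R^d\times\mathbb S^d_+$ be closed and convex, with projection $\pi(U)$ on $\mathbb S^d_+$. Let $\mathcal Q(\mu_0)$ be the set of laws in $\mathcal P$ with initial law $\mu_0$ under which $X$ is a martingale. As in [13], there are two choices for the set $\mathcal P^U(\mu_0)$ of admissible laws.

- **Setting 1.** It consists of all $\mathbb P\in\mathcal P$ with initial law $\mu_0$ and $(b^{\mathbb P},\hat\sigma^2)\in U$ a.e.
- **Setting 2.** Assume that $(b,a)\in U$ implies $(0,a)\in U$ and $b\in\operatorname{range}(a^{1/2})$. The admissible laws are the probability measures
$$
\mathbb P=\mathcal E(\theta\bullet X)_1\,\mathbb Q,\qquad\mathbb Q\in\mathcal Q(\mu_0),\tag{3.1}
$$
where $\int_0^1|\hat\sigma_t\theta_t|^2dt<\infty$ $\mathbb Q$-a.s. and $(\hat\sigma^2\theta,\hat\sigma^2)\in U$ a.e. In this case $b^{\mathbb P}=\hat\sigma^2\theta$.

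Two points of notation differ from [13]. We read the integral $\int\beta\cdot dW^{\mathbb Q}$ there as $\theta\bullet X$ with $\beta=\hat\sigma\theta$, which makes sense on $\Omega$ even when $\hat\sigma$ degenerates. Also, the second coordinate of $U$ stands for $\hat\sigma^2$ throughout, as in the Hamiltonian of [13], whereas the constraint is printed there with $\frac12\hat\sigma^2$.

The cost $c_t(b,a,\mu)$ takes values in $\mathbb R\cup\{\infty\}$. Given a flow $m$, write $c^{\mathbb P}_t=c_t(b_t^{\mathbb P},\hat\sigma_t^2,m_t)$. We assume $\mathbb E^{\mathbb P}\int_0^1(c_t^{\mathbb P})^-dt<\infty$ for all admissible $\mathbb P$ and all $m$. Then $\Xi^U$, $J$, $\mathrm{MFG}$ and $\mathrm{MFP}$ are defined as before. The Hamiltonian is
$$
H_t(z,\gamma,\mu)=\sup_{(b,a)\in U}\big\{b\cdot z+\tfrac12a:\gamma-c_t(b,a,\mu)\big\}.
$$
Convention (C) now says that $(b,a)$ belongs to $U$ and attains this supremum whenever $(b,\frac12a)\in\partial_{(z,\gamma)}H_t(z,\gamma,\mu)$. It is used in this form in the proof of [13, Theorem 4.3(i)].

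Let $\mathrm{MKV}(\mu_0,\mu_1)$ be the set of triples $(Z,\Gamma,\hat{\mathbb P})$ such that, with $m=m^{\hat{\mathbb P}}$:

- $\hat{\mathbb P}$ is admissible and $m_1=\mu_1$;
- $Z$ and $\Gamma$ are progressive, $H_t(Z_t,\Gamma_t,m_t)<\infty$, and $Z\in\mathbb H^2(\mathbb P)$ for every admissible $\mathbb P$;
- $(b_t^{\hat{\mathbb P}},\frac12\hat\sigma_t^2)\in\partial_{(z,\gamma)}H_t(Z_t,\Gamma_t,m_t)$ a.e. under $\hat{\mathbb P}$.

For such a triple we set, the integrals being taken under each law separately,
$$
Y_1^{Z,\Gamma,\hat{\mathbb P}}=(Z\bullet X)_1+\int_0^1\ell_t\,dt,\qquad\ell_t=\tfrac12\Gamma_t:\hat\sigma_t^2-H_t(Z_t,\Gamma_t,m_t).\tag{3.2}
$$

### 3.2 Characterization of the solutions

**Theorem 3.1.** *Let (C) hold.*

*(i) In either setting, let $(Z,\Gamma,\hat{\mathbb P})\in\mathrm{MKV}(\mu_0,\mu_1)$ and $Y_0\in\mathbb L^1(\mathcal F_0)$. If $\xi\in\Xi^U$ equals $Y_0+Y_1^{Z,\Gamma,\hat{\mathbb P}}$ a.s. under every admissible law, then $\hat{\mathbb P}\in\mathrm{MFG}(\xi,\mu_0)$ and $\xi\in\mathrm{MFP}(\mu_0,\mu_1)$.*

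*(ii) In Setting 2, let $\xi\in\mathrm{MFP}(\mu_0,\mu_1)$, and take any $\hat{\mathbb P}\in\mathrm{MFG}(\xi,\mu_0)$ with $m_1^{\hat{\mathbb P}}=\mu_1$. Fix the flow $m=m^{\hat{\mathbb P}}$. Assume that, for all $(t,\omega,z)$ and $a\in\pi(U)$, the function $\gamma\mapsto\frac12a:\gamma-H_t(z,\gamma,m_t)$ has a maximizer in the domain of $H$. Assume also that, for some $p>2$,*
$$
\sup_{\mathbb P\in\mathcal P^U(\mu_0)}\mathbb E^{\mathbb P}\Big[|\xi|^p+\int_0^1|c_t^{\mathbb P}|^p\,dt\Big]<\infty.\tag{3.3}
$$
*Then there are $Y_0\in\mathbb L^1(\mathcal F_0)$ and $Z,\Gamma$ such that $(Z,\Gamma,\hat{\mathbb P})\in\mathrm{MKV}(\mu_0,\mu_1)$ and*
$$
\xi=Y_0+Y_1^{Z,\Gamma,\hat{\mathbb P}},\qquad\hat{\mathbb P}\text{-a.s.}\tag{3.4}
$$
*The two rewards in (3.4) have the same optimal value. An admissible law $\mathbb P\ll\hat{\mathbb P}$ is optimal for one if and only if it is optimal for the other.*

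*Proof.* We omit the flow from the notation.

(i) For admissible $\mathbb P$, the definition of $H$ gives $\ell+Z\cdot b^{\mathbb P}\le c^{\mathbb P}$. Hence
$$
\xi-\int_0^1c_t^{\mathbb P}dt\le Y_0+(Z\bullet M^{\mathbb P})_1,
$$
with equality under $\hat{\mathbb P}$ by (C). Since $Z\in\mathbb H^2(\mathbb P)$, we get $J(\xi,\mathbb P)\le\mathbb E[Y_0]=J(\xi,\hat{\mathbb P})$.

(ii) Write $\hat{\mathbb P}=\mathcal E(\hat\theta\bullet X)_1\hat{\mathbb Q}$ as in (3.1), and set
$$
M=M^{\hat{\mathbb P}},\qquad\hat b=\hat\sigma^2\hat\theta,\qquad\hat c_t=c_t(\hat b_t,\hat\sigma_t^2),\qquad G=\xi-\int_0^1\hat c_t\,dt.
$$
The first two steps give the representation. The last two concern only the integrability of $Z$ under the other admissible laws.

**(ii-1) The net payoff is a stochastic integral.** Let $\mathcal R\subset\mathbb L^1(\hat{\mathbb P})$ be the space of variables $Y_0+(Z\bullet M)_1$, where $Y_0\in\mathbb L^1(\mathcal F_0)$ and $Z\bullet M$ is a $\hat{\mathbb P}$-martingale.

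This space is closed, as in [17]. Indeed, along an $\mathbb L^1$-convergent sequence, the $Y_0^n$ converge by conditioning on $\mathcal F_0$. By Doob's inequality, the continuous martingales $Z^n\bullet M$ converge uniformly in probability to a martingale. Therefore $\int_0^1|\hat\sigma_t(Z_t^n-Z_t^j)|^2dt\to0$ in probability as $n,j\to\infty$, and the limit is again an integral with respect to $M$.

Let $|h|\le\frac12$ satisfy $\mathbb E^{\hat{\mathbb P}}[hR]=0$ for all $R\in\mathcal R$. The density process of $\hat{\mathbb Q}$ with respect to $\hat{\mathbb P}$ is $\Lambda=\mathcal E(-\hat\theta\bullet M)$. If $V=V_0+\phi\bullet X$ is a $\hat{\mathbb Q}$-martingale with $V_0\in\mathbb L^1(\mathcal F_0)$, then $\Lambda V$ is a $\hat{\mathbb P}$-martingale, and
$$
d(\Lambda V)=\Lambda(\phi-V\hat\theta)\cdot dM .
$$
So $\Lambda_1V_1\in\mathcal R$, which gives $\mathbb E^{\hat{\mathbb Q}}[hV_1]=0$. Take $V_1=\mathbf 1_A$ with $A\in\mathcal F_0$, and then $V_1=\mathbf 1_A(X^i_1-X^i_s)$ with $A\in\mathcal F_s$. We find that $(1\pm h)\hat{\mathbb Q}\in\mathcal Q(\mu_0)$.

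Consequently, both laws $(1\pm h)\hat{\mathbb P}$ satisfy (3.1) with the same process $\hat\theta$. Their payoffs are $\mathbb E^{\hat{\mathbb P}}[G]\pm\mathbb E^{\hat{\mathbb P}}[hG]$, so optimality forces $\mathbb E^{\hat{\mathbb P}}[hG]=0$. By the Hahn–Banach theorem, $G\in\mathcal R$:
$$
G=Y_0+(Z\bullet M)_1.\tag{3.5}
$$

**(ii-2) The Hamiltonian is maximized.** Let $k_t(b)=c_t(b,\hat\sigma_t^2)$ if $(b,\hat\sigma_t^2)\in U$, and $k_t(b)=\infty$ otherwise. The range condition of Lemma 2.4 holds in Setting 2. The perturbed laws of that lemma are admissible, because
$$
\mathcal E(\eta\bullet M)\,\mathcal E(\hat\theta\bullet X)=\mathcal E\big((\hat\theta+\eta)\bullet X\big).
$$
Hence $\hat b_t$ maximizes $b\cdot Z_t-k_t(b)$ a.e. under $\hat{\mathbb P}$.

For $a\in\pi(U)$, put
$$
\varphi_t(z,a)=\min_\gamma\big\{H_t(z,\gamma)-\tfrac12a:\gamma\big\}.
$$
As $H$ is lower semicontinuous in $\gamma$, (S2) applied to sublevel sets shows that $\varphi$ is Borel. A second application gives a Borel non-anticipative minimizer $\gamma_t^*(z,a)$. For $a\notin\pi(U)$, give $\gamma^*$ its value at a fixed point of $\pi(U)$. Set $\Gamma_t=\gamma_t^*(Z_t,\hat\sigma_t^2)$, so that $H_t(Z_t,\Gamma_t)<\infty$ everywhere.

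At a.e. $(t,\omega)$ under $\hat{\mathbb P}$, the function $\varphi_t(\cdot,\hat\sigma_t^2)$ is finite and convex, so it has a subgradient $b$ at $Z_t$. Thus, for all $(z,\gamma)$,
$$
H_t(z,\gamma)-\tfrac12\hat\sigma_t^2:\gamma\ \ge\ \varphi_t(z,\hat\sigma_t^2)\ \ge\ H_t(Z_t,\Gamma_t)-\tfrac12\hat\sigma_t^2:\Gamma_t+b\cdot(z-Z_t).
$$
This says that $(b,\frac12\hat\sigma_t^2)\in\partial H_t(Z_t,\Gamma_t)$. By (C), $(b,\hat\sigma_t^2)$ attains the supremum in $H_t(Z_t,\Gamma_t)$. Since $\hat b_t$ does at least as well as $b$, the pair $(\hat b_t,\hat\sigma_t^2)$ attains it too.

Therefore $(\hat b,\frac12\hat\sigma^2)\in\partial H(Z,\Gamma)$ and $\ell=\hat c-Z\cdot\hat b$, with $\ell$ as in (3.2). Together with (3.5), this gives
$$
Y_t:=Y_0+(Z\bullet X)_t+\int_0^t\ell_s\,ds=\mathbb E^{\hat{\mathbb P}}\Big[\xi-\int_t^1\hat c_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad\hat{\mathbb P}\text{-a.s.}\tag{3.6}
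$$
At $t=1$ this is (3.4).

**(ii-3) Stopping when (3.6) fails.** Choose bounded elementary $\mathbb F$-adapted processes $Z^n$ such that, $\hat{\mathbb P}$-a.s., $\int_0^1|\hat\sigma(Z^n-Z)|^2ds\to0$ and $Z^n\bullet X\to Z\bullet X$ uniformly. The integrals $Z^n\bullet X$ are defined path by path.

For rational $t\in[0,1)$, let $\hat{\mathbb P}^t_\omega$ and $\hat{\mathbb Q}^t_\omega$ be regular conditional laws given $\mathcal F_t$. There is a set $\Omega_t\in\mathcal F_t$ of full $\hat{\mathbb P}$-measure on which the following hold.

- **(a)** Under $\hat{\mathbb Q}^t_\omega$, the path agrees with $\omega$ up to $t$ and is a martingale afterwards. The triple $(\hat{\mathbb P}^t_\omega,\hat\theta,\hat{\mathbb Q}^t_\omega)$ satisfies (3.1) and its side conditions on $[t,1]$.
- **(b)** At $\omega$, we have $\int_0^t|\ell_s|ds<\infty$, $\int_0^t|\hat\sigma(Z^n-Z)|^2ds\to0$, and
$$
Y_0+(Z^n\bullet X)_t+\int_0^t\ell_s\,ds\ \longrightarrow\ y_t(\omega):=\mathbb E^{\hat{\mathbb P}^t_\omega}\Big[\xi-\int_t^1\hat c_s\,ds\Big]\in\mathbb R.
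$$

Property (b) is (3.6). For (a), conditioning preserves the martingale property [16, Theorem 1.2.10]. It also preserves stochastic integrals, which are a.s. limits of elementary ones. Bayes' formula then gives the density.

Define
$$
\tau(\omega)=1\wedge\inf\{t\in[0,1)\text{ rational}:\ \omega\notin\Omega_t\}.
$$
Then $\tau=1$ $\hat{\mathbb P}$-a.s. Since $\{\tau\ge t\}\in\mathcal F_t$, the process $\mathbf 1_{[0,\tau]}$ is progressive.

Fix an admissible law $\mathbb P=\mathcal E(\theta\bullet X)_1\mathbb Q$. By (b), the definition of $Y$ in (3.6) makes sense under $\mathbb P$ on $[0,\tau)$. It gives a continuous process with $Y_t=y_t$ a.s. on $\{t<\tau\}$ for rational $t$. We claim that
$$
\mathbb P\Big(\sup_{t<\tau}|Y_t|>\lambda\Big)\le C\lambda^{-p},\qquad\lambda>0.\tag{3.7}
$$

Take $j\in\mathbb N$ and a finite set $T$ of rationals in $[0,1)$. Let $\rho$ be the first $t\in T$ at which
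$$
\omega\in\Omega_t,\qquad|y_t(\omega)|>\lambda,\qquad\mathbb E^{\hat{\mathbb Q}^t_\omega}|X_1|\le j,
$$
and let $\rho=1$ if there is none. Let $\mathbb P'$ follow $\mathbb P$ up to $\rho$ and, if $\rho<1$, continue with $\hat{\mathbb P}^\rho_\omega$. Define $\mathbb Q'$ in the same way from $\mathbb Q$ and $\hat{\mathbb Q}^\rho_\omega$.

By (a), $\mathbb Q'\in\mathcal Q(\mu_0)$; the bound $j$ ensures that $X$ is integrable. Moreover $\mathbb P'=\mathcal E(\theta'\bullet X)_1\mathbb Q'$ with $\theta'=\theta\mathbf 1_{[0,\rho]}+\hat\theta\mathbf 1_{(\rho,1]}$, so $\mathbb P'$ is admissible. Jensen's inequality and (3.3) give
$$
\lambda^p\,\mathbb P(\rho<1)\le\mathbb E^{\mathbb P}\big[|y_\rho|^p\mathbf 1_{\{\rho<1\}}\big]\le\mathbb E^{\mathbb P'}\Big[\Big(|\xi|+\int_0^1|c_s^{\mathbb P'}|\,ds\Big)^p\Big]\le C.
$$
Letting $j\to\infty$ and $T$ exhaust the rationals proves (3.7). As $p>2$, it follows that $\sup_{t<\tau}|Y_t|\in\mathbb L^2(\mathbb P)$, an empty supremum being zero.

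**(ii-4) Square integrability.** Under the same $\mathbb P$, on $[0,\tau)$,
$$
S_t:=Y_t-Y_0-\int_0^tc_s^{\mathbb P}ds=N_t-K_t,\qquad N=Z\bullet M^{\mathbb P},\quad K=\int_0^\cdot\big(c^{\mathbb P}_s-Z_s\cdot b_s^{\mathbb P}-\ell_s\big)ds.
$$
The process $K$ is nondecreasing by the definition of $H$. By (ii-3) and (3.3), the number $r:=\|\sup_{t<\tau}|S_t|\|_{\mathbb L^2(\mathbb P)}$ is finite.

Let $\tau_n=\tau\wedge\inf\{t:\int_0^t|\hat\sigma Z|^2ds\ge n\}$. The processes $N,K,S$ extend continuously to $\tau_n$. With $x=\|N_{\tau_n}\|_{\mathbb L^2(\mathbb P)}\le\sqrt n$, we have $\|K_{\tau_n}\|_{\mathbb L^2(\mathbb P)}\le r+x$. Since $\int S\,dN$ stopped at $\tau_n$ is a martingale, Itô's formula gives
$$
x^2=\mathbb E^{\mathbb P}\Big[S_{\tau_n}^2+2\int_0^{\tau_n}S_t\,dK_t\Big]\le r^2+2r(r+x).
$$
Hence $x\le3r$. Letting $n\to\infty$ shows that $Z\mathbf 1_{[0,\tau]}\in\mathbb H^2(\mathbb P)$.

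The time $\tau$ does not depend on $\mathbb P$. Replace $Z$ by $Z\mathbf 1_{[0,\tau]}$ and redefine $\Gamma=\gamma^*(Z,\hat\sigma^2)$ accordingly. Nothing changes under $\hat{\mathbb P}$, and now $(Z,\Gamma,\hat{\mathbb P})\in\mathrm{MKV}(\mu_0,\mu_1)$.

Finally, by (3.3) and the computation in (i), the right side of (3.4) has an integrable positive part under every admissible law, and its optimal value is $\mathbb E[Y_0]=J(\xi,\hat{\mathbb P})$. The two rewards agree a.s. under any $\mathbb P\ll\hat{\mathbb P}$, which gives the last assertion. ∎

### 3.3 Counterexamples to the stronger formulations

Equation (4.8) of [13] asserts that the representation can be chosen so that the two rewards have the same maximizers in all of $\mathcal P^U(\mu_0)$. In the examples below, $d=1$ and $\mu_0=\delta_0$.

**Proposition 3.2.** *There are data satisfying all hypotheses of Theorem 3.1(ii), with $c=0$ and $\xi$ bounded, such that*
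$$
\operatorname*{arg\,max}_{\mathbb P\in\mathcal P^U(\mu_0)}J(\xi,\mathbb P)\ne\operatorname*{arg\,max}_{\mathbb P\in\mathcal P^U(\mu_0)}J\big(Y_0+Y_1^{Z,\Gamma,\hat{\mathbb P}},\mathbb P\big)
$$
*for every $(Z,\Gamma,\hat{\mathbb P})\in\mathrm{MKV}(\mu_0,\mu_1)$ and every $\mathcal F_{0+}$-measurable $Y_0$ integrable under all admissible laws. In particular, (3.4) cannot be required to hold under all admissible laws.*

*Proof.* Take $U=\{0\}\times[1,2]$, $c=0$ and $\mu_1=\mathcal N(0,1)$. Then $H(z,\gamma)=\max(\gamma/2,\gamma)$, (C) holds, and $\gamma=0$ is the required maximizer. Let $\xi=-\mathbf 1_A$, where $A$ is the event that $\hat\sigma^2=2$ a.e. on some interval $(t,1)$ with $t<1$.

Let $\mathbb P^t$ be the martingale law with $\hat\sigma^2=2$ before $t$ and $\hat\sigma^2=1$ afterwards. Every $\mathbb P^t$ with $t<1$ is optimal for $\xi$, and $\mathbb P^1$ is not. Taking $t=0$ shows that $\xi\in\mathrm{MFP}(\mu_0,\mu_1)$.

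Let $\xi'=Y_0+Y_1^{Z,\Gamma,\hat{\mathbb P}}$. Here $\ell\le0$ under all admissible laws, and $\mathbb P^t=\mathbb P^1$ on $\mathcal F_t$. So, for $0<t<1$,
$$
J(\xi',\mathbb P^t)\le\mathbb E^{\mathbb P^1}\Big[Y_0+\int_0^t\ell_s\,ds\Big].
$$
As $t\uparrow1$, the right side decreases to $J(\xi',\mathbb P^1)$. Thus, if all $\mathbb P^t$ with $t<1$ are optimal for $\xi'$, so is $\mathbb P^1$. ∎

**Remark 3.3.** Regularity of $\xi$ does not restore the assertion. Take $U=\{0\}\times[0,\infty)$, $c=0$, $\xi=|X_1|\wedge1$ and $\mu_1=\frac12(\delta_{-1}+\delta_1)$. Any admissible law with terminal marginal $\mu_1$ is optimal. Finiteness of $H$ forces $\Gamma\le0$, so freezing the path at a time $t>0$ never lowers $J(\xi',\cdot)$. For small $t$, however, the frozen law is not optimal for $\xi$.

**Remark 3.4.** The conditions made explicit in the verification statements cannot be omitted.

1. *The initial term.* In the model of Proposition 3.2, take $Z=\Gamma=0$ and $\hat{\mathbb P}=\mathbb P_0$. Let $Y_0$ be the indicator that $\hat\sigma^2=2$ a.e. near time $0$. It is $\mathcal F_{0+}$-measurable, but every law optimal for $\xi=Y_0$ has $\mathbb E[X_1^2]>1$. So $\xi\notin\mathrm{MFP}(\mu_0,\mu_1)$. The proof of Theorem 3.1(i) does cover every integrable $Y_0$ whose expectation is maximal under $\hat{\mathbb P}$.

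2. *Membership in $\Xi^U$.* The integrability of $\xi^+$ is automatic when all admissible laws have integrable cost, but not in general. For $U=\mathbb R\times\{1\}$, $c=\frac12b^2$, $Z=1$ and $\Gamma=0$, the reward (3.2) is $X_1-\frac12$. Its positive part fails to be integrable under some law equivalent to $\mathbb P_0$, and all such laws are admissible.

3. *Convention (C).* In Section 2, take $U=\mathbb R$ and $c(b)=\frac12b^2+\mathbf 1_{\{b=0\}}$. Then $H(z)=\frac12z^2$, so $0\in\Xi(\delta_0,\mathcal N(0,1))$. Yet the control problem with reward $0$ has value $0$ and no optimizer.
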